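# A Fourth-Root Detection Limit for Distribution-Free Stationarity Tests of Moving Averages

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how sensitive a stationarity test can be if it must keep its level for every noise distribution. The record consists of a fixed number, at least four, of blocks of length $N$. The null hypothesis consists of the moving averages of order at most $N/\ln N$, with spectral density bounded above and below and arbitrary i.i.d. innovations. For every $\epsilon>0$, any test of level $\alpha$ has power at most $e\alpha+o(1)$ against some slowly modulated Gaussian white noise whose block powers differ by a factor of at least $1+N^{-1/4-\epsilon}$. The exponent is sharp: a modification of the Priestley–Subba Rao test detects the factor $1+CN^{-1/4}$. We also consider tests based on a multitaper table with $J$ nearly orthogonal frequency columns and a bounded taper envelope. These cannot improve on the order $J^{-1/4}$, even for an i.i.d. null hypothesis.

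## I. INTRODUCTION

Testing for stationarity is one of the oldest uses of the evolutionary spectra of Priestley [1]. Priestley and Subba Rao [2] estimate the spectrum on a grid of times and frequencies, and apply an analysis of variance to the resulting table. Xiang, Ding, and Tarokh [3] analyze the table obtained from Thomson's multitaper method [4]. To reduce the dependence on the distribution of the data, they replace the analysis of variance by Friedman's rank test. In their experiments this lowers both the size and the power. They also suggest that testing carries a penalty for using many tapers, and leave its study open.

In this work, we ask how far such a test can be improved. With Gaussian innovations, a relative difference of order $N^{-1/2}$ between the powers of two blocks of length $N$ is detectable. We show that the exponent falls to $1/4$ when the level must hold for all innovation distributions and for filters of order up to $N/\ln N$. The lower bound applies to every function of the raw record, so no choice of tapers, ranks, or critical values avoids it. We give a test that attains the exponent with a single taper. For nearly orthogonal designs with a bounded envelope, we show that $K$ tapers lose a further factor of order at least $K^{1/4}$.

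Other frequency-domain tests include [5]–[7]. In particular, the test of Preuß, Vetter, and Dette [7] detects local alternatives at any rate slower than the parametric one. Casini and Perron [8] obtain minimax rates for breaks in evolutionary spectra. These results assume moment and short-memory conditions, whereas we require the level to hold uniformly over all innovation distributions.

Several qualitative facts behind our result are known. Uniformity over distributions can make inference impossible [9]. Linear processes of unrestricted order have a very large closure [10]. An outlier raises a spectral estimate at all frequencies [11], and all-pass filtered non-Gaussian noise can resemble a process with changing volatility [12]. To our knowledge, neither the fourth-root limit nor a test attaining it has been published.

The rest of the paper is arranged as follows. Section II sets up the problem and Section III states the results. Section IV proves the lower bound for all tests, Section V analyzes the new test, and Section VI treats the number of tapers. Two comparison lemmas are proved in the appendices.

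### A. Notation

We write $[a:b]=\{a,\dots,b\}$, $\mathrm i=\sqrt{-1}$, $z^*$ for a complex conjugate, and $\mathbf I$ for an identity matrix. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Total variation distance is TV, and chi-square divergence is $\chi^2(\cdot\|\cdot)$, so that $\mathrm{TV}^2\le\chi^2$.

Constants $C$ may change from line to line and may depend on the fixed parameters, but not on $N$, $K$, or $J$. We write $U=O_P(V)$ if for each $\beta>0$ there is a $C_\beta$ such that $\mathsf P(|U|>C_\beta V)\le\beta$ for all large $N$, uniformly over the class considered. A quantity is *negligible* if it is $O(N^{-b})$ for every $b$.

## II. THE TESTING FRAMEWORK

### A. The Time-Frequency Table

Fix an integer $I\ge4$ and a constant $M\ge2$. We observe $X(0),\dots,X(T-1)$, where $T=IN$ and $N\ge3$ is odd, and divide the record into $I$ consecutive blocks. A *design* consists of real orthonormal tapers $g_0,\dots,g_{K-1}$ on $[0:N-1]$ and frequencies $w_1,\dots,w_J\in(0,\pi)$. Its table is

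$$Y_{ij}=\frac1K\sum_{k=0}^{K-1}\Big|\sum_{u=0}^{N-1}g_k(u)X((i-1)N+u)e^{-\mathrm iw_ju}\Big|^2. \tag{1}$$

Both tests studied in [3] are functions of such a table. In general, a test is any measurable function $\varphi$ of the record with values in $[0,1]$. It has level $\alpha$ on a class if $\mathsf E[\varphi]\le\alpha$ for every member of the class.

### B. The Hypotheses

The null hypothesis $\mathcal H_0$ consists of the strictly stationary processes

$$X(t)=\sum_{h=0}^q\psi_h\,\xi(t-h),\qquad q\le N/\ln N,$$

where the $\xi(t)$ are i.i.d. with any distribution on $\mathbb R$. The filter is real, and $\Psi(w)=\sum_h\psi_he^{-\mathrm iwh}$ satisfies $M^{-1}\le|\Psi|\le M$.

Let $\sigma_i^2$ be the average of $\mathsf E[X(t)^2]$ over block $i$. The alternative $\mathcal H_1(\rho)$ consists of the zero-mean Gaussian records such that

- the eigenvalues of the covariance matrix lie in $[M^{-2},M^2]$;
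- samples more than $N$ apart are uncorrelated;
- $\max_i\sigma_i^2/\min_i\sigma_i^2\ge1+\rho$.

Our lower bounds use only uniformly modulated processes $X(t)=c(t)Z(t)$, where $Z$ is standard Gaussian white noise. Suppose that the Fourier transform $\hat c$ is a Dirac mass at the origin plus a bounded function. Then the characteristic width of $X$ satisfies [3, Sec. II]

$$B_X\ge c(0)\Big/\int_{-\pi}^{\pi}|v|\,|\hat c(v)|\,dv. \tag{2}$$

Let $\mathcal U(\rho)$ be the set of such processes in $\mathcal H_1(\rho)$ with $1/2\le c\le2$ and $B_X\ge N$.

## III. STATEMENTS OF THE MAIN RESULTS

The first result holds for all tests.

*Theorem 1:* Fix $\epsilon>0$. Every test of level $\alpha$ on $\mathcal H_0$ satisfies

$$\inf_{X\in\,\mathcal U(N^{-1/4-\epsilon})}\mathsf E[\varphi]\le e\alpha+o(1),$$

where the remainder, as $N\to\infty$, does not depend on the test.

At the 5% level, the worst-case power is therefore eventually below 14%.

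For the upper bound, take the single taper $g_0=N^{-1/2}$ and the frequencies $w_j=2\pi j/N$. Extend each row $Y_i$ to $j\in[1:N-1]$ by symmetry. Put

$$\langle g,h\rangle=\frac1N\sum_{j=1}^{N-1}g_jh_j^*,\qquad \|g\|^2=\langle g,g\rangle,\qquad \bar g=\langle g,1\rangle.$$

With $y_i=Y_i/\bar Y_i$, define

$$S_{ii'}=\|y_i-y_{i'}\|^2-2\langle y_i,y_{i'}\rangle .$$

The test rejects if some pair of nonzero rows with $|i-i'|\ge2$ satisfies both

$$S_{ii'}>-z_1N^{-1/2}\quad\text{and}\quad|\ln(\bar Y_i/\bar Y_{i'})|>z_2N^{-1/4}. \tag{3}$$

*Theorem 2:* For each $\alpha\in(0,1)$ there are $z_1,z_2,C,N_0$, depending only on $\alpha,I,M$, such that for $N\ge N_0$ the test (3) has level $\alpha$ on $\mathcal H_0$ and power at least $1-\alpha$ throughout $\mathcal H_1(CN^{-1/4})$.

*Remark 1:* The statistic $S_{ii'}$ is a centered interaction sum of squares. In [2], a large interaction is evidence of non-stationarity. Here an unusually *small* interaction indicates that a few large innovations carry part of the power, and it prevents rejection.

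A moment bound improves the exponent only if its order exceeds $8/3$. For $p\in[2,4]$, let $\mathcal H_0^p\subset\mathcal H_0$ be the subclass with $\mathsf E[\xi]=0$ and $(\mathsf E|\xi|^p)^{1/p}\le3(\mathsf E\xi^2)^{1/2}<\infty$.

*Corollary 1:* Let $r_p=\max\{1/4,\,1-2/p\}$. Theorem 1 holds for $\mathcal H_0^p$ with $N^{-r_p-\epsilon}$ in place of $N^{-1/4-\epsilon}$. For large $N$, some test of level $\alpha$ on $\mathcal H_0^p$ has power at least $1-\alpha$ throughout $\mathcal H_1(CN^{-r_p})$.

The last result concerns general designs. Let $V$ be the $N\times2KJ$ matrix with columns $\sqrt2g_k(u)\cos w_ju$ and $\sqrt2g_k(u)\sin w_ju$. Define the orthogonality defect, the envelope, and its maximum by

$$\eta=\|V^{\mathsf T}V-\mathbf I\|_F,\qquad p_u=\frac NK\sum_kg_k(u)^2,\qquad\kappa=\max_up_u .$$

*Theorem 3:* Suppose that $\eta\le1/2$. There are $\rho_0,C>0$, depending only on an upper bound for $\kappa$, with the following property. If $\varphi$ is a function of the table (1) and has level $\alpha$ for all i.i.d. sequences, then for $0<\rho\le\rho_0$,

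$$\inf_{X\in\,\mathcal U(\rho)}\mathsf E[\varphi]\le3\kappa\alpha+C\big(\rho^2\sqrt J+\eta\big).$$

Here $J\le N/(2K)$. For small $\alpha$ and $\eta$, high power thus requires $\rho$ to be of order at least $(K/N)^{1/4}$.

We briefly describe the proofs. Under the null hypothesis, the record may contain exactly one large innovation. For Theorem 1, we spread this innovation over time with a random all-pass filter, which leaves the Gaussian background white. The filter has independent signs in adjacent frequency bands and a randomly warped frequency axis. The signs make the output nearly Gaussian, and the warp makes its covariance nearly diagonal. For Theorem 2, we show that $S_{ii'}$ controls the self-normalized sum of fourth powers of the unobserved innovations, whatever the phase of the filter.

## IV. A LOWER BOUND FOR ALL TESTS

We use the second moment method [13] and three standard facts.

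(G1) Two Gaussian laws with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'\succeq\mathbf I/2$ satisfy $\mathrm{TV}\le C(\|\mu-\mu'\|_2+\|\Sigma-\Sigma'\|_F)$. This follows from Pinsker's inequality.

(G2) Let $\Delta,\Delta'$ be i.i.d. symmetric matrices of operator norm at most $1/2$. Let $P$ be the mixture of the laws $\mathcal N(0,\mathbf I+\Delta)$. Gaussian integration gives

$$1+\chi^2(P\,\|\,\mathcal N(0,\mathbf I))=\mathsf E\det(\mathbf I-\Delta\Delta')^{-1/2}=\mathsf E\exp\sum_{k\ge1}\frac{\operatorname{tr}(\Delta\Delta')^k}{2k}.$$

(G3) Under a standard Gaussian measure conditioned on a convex set, every $\ell$-Lipschitz function $F$ satisfies $\mathsf E e^{F-\mathsf EF}\le e^{\ell^2/2}$. This is the concentration inequality for uniformly log-concave measures [14].

The exponent $1/4$ originates in the following comparison, proved in Appendix A.

*Lemma 1:* Let $n\ge1$ and $0<\lambda\le1/10$. Let $Z\sim\mathcal N(0,\mathbf I_n)$ and $\|\mu\|_2^2=n\lambda$. The chi-square divergence of the law of $\|Z+\mu\|_2^2$ from that of $(1+\lambda)\|Z\|_2^2$ is at most $C\lambda^4$, with $C$ absolute.

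### A. A Family of All-Pass Filters

Since $\mathcal U(\rho)$ grows as $\rho$ decreases, we may assume $\epsilon<1/4$. Take $N$ large and set

$$L=\ln N,\qquad m=\lceil N^{1-\epsilon}\rceil,\qquad d=m/L^2,\qquad q=2\lceil N^{1-\epsilon/2}\rceil.$$

For $\gamma\sim\mathcal N(0,\mathbf I_N)$ and $b_k^2=L^2d^{-1}e^{-k^2/d^2}$, define

$$\vartheta(w)=\sum_{k=1}^Nb_k\gamma_k\sin kw,\qquad U(w)=\frac{2m}{\pi}w+\vartheta(w).$$

The function $U$ is odd, and $U(w+2\pi)=U(w)+4m$.

Let $\mathcal G$ be the convex set of $\gamma$ for which $\|\vartheta^{(l)}\|_\infty\le m^l/\pi$ for $1\le l\le l_0=\lceil14/\epsilon\rceil$. On $\mathcal G$ we have $U'\ge m/\pi$. The standard deviation of $\vartheta^{(l)}(w)$ is at most $CLd^l\le Cm^l/L$. By Bernstein's inequality, the supremum of $|\vartheta^{(l)}|$ is at most twice its maximum on a grid of $O(N)$ points. Hence $\mathsf P(\gamma\notin\mathcal G)$ is negligible.

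Fix a real, even, smooth function $G$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}G(x-l)^2=1$. Write $l\sim l'$ if $l\equiv\pm l'\pmod{4m}$. For $j\in[0:2m]$ and signs $s_j=\pm1$, put

$$\Phi_j(w)=\sum_{l\sim j}\mathrm i^{\,l}G(U(w)-l),\qquad\Psi=\sum_{j=0}^{2m}s_j\Phi_j .$$

These functions are $2\pi$-periodic. Let $\phi_j$ and $\psi$ be their impulse responses. The quarter turn between neighboring bands is borrowed from minimum shift keying [15] and Wilson bases [16].

*Lemma 2:* For $\gamma\in\mathcal G$ and all signs, $|\Psi|\equiv1$. The $\phi_j$ are real and orthogonal, $\|\phi_j\|_2^2\le1/m$, and $\sum_{|h|>q/2}|\psi_h|\le N^{-5}$.

*Proof:* We have $\Phi_j(-w)=\Phi_j(w)^*$, so $\phi_j$ is real. At each $w$, at most two indices $l$ contribute, and they are consecutive. One contribution is real and the other is imaginary. Thus $\operatorname{Re}(\Phi_j\Phi_{j'}^*)=0$ for $j\ne j'$, which gives both orthogonality and $|\Psi|=1$.

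Each class has at most two members modulo $4m$, and $\int_{\mathbb R} G(U(w)-l)^2dw\le\pi/m$. Parseval's identity gives the norm bound.

Finally, the chain rule gives $\|\Psi^{(l_0)}\|_\infty\le Cm^{l_0}$, so $|\psi_h|\le C(m/|h|)^{l_0}$. The tail sum is at most $Cq(m/q)^{l_0}\le CN^{-6}$. ∎

### B. Averaging Over the Warp

Let $\Sigma_\gamma=m\sum_j\phi_j\phi_j^{\mathsf T}$ and $\Sigma_0=\mathsf E[\Sigma_\gamma\mid\mathcal G]$. By Lemma 2, on $\mathcal G$ we have $0\preceq\Sigma_\gamma\preceq\mathbf I$ and $\operatorname{tr}\Sigma_\gamma=m$. In particular, $\|\Sigma_\gamma\|_F^2\le m$.

*Lemma 3:* On $\mathcal G$, the map $\gamma\mapsto\Sigma_\gamma$ is $CL^2$-Lipschitz in the Frobenius norm. Moreover, there is a real sequence $D(t)$ with

$$\|\Sigma_0-\operatorname{diag}D\|_F^2\le CL^3,\qquad\sum_tD(t)=m,\qquad|D(t)|\le C\min\{1,m^2/t^2\}.$$

The Fourier transform of $D$ is bounded by $m$ and supported in $|v|\le4\pi/m$.

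*Proof:* Call $\sum_{t,t'}\Sigma(t,t')e^{-\mathrm iwt+\mathrm iw't'}$ the symbol of a matrix $\Sigma$. Its $L^2([-\pi,\pi]^2)$ norm is $2\pi\|\Sigma\|_F$. The symbol of $\Sigma_\gamma$ is $mH(U(w),U(w'))$, where

$$H(x,y)=\sum_{l\sim l'}\mathrm i^{\,l-l'}G(x-l)G(y-l').$$

Both $H$ and its gradient are bounded uniformly in $m$. On $\mathcal G$, the symbol vanishes outside the two strips $|w\pm w'|\le2\pi/m$, taken modulo $2\pi$. Therefore

$$\|\Sigma_\gamma-\Sigma_{\tilde\gamma}\|_F^2\le Cm\int_{-\pi}^{\pi}|\vartheta-\tilde\vartheta|^2dw\le Cm\max_kb_k^2\,\|\gamma-\tilde\gamma\|_2^2\le CL^4\|\gamma-\tilde\gamma\|_2^2 .$$

Next, the covariance of $\vartheta$ is $\Gamma(w-w')-\Gamma(w+w')$, where $\Gamma(v)=\frac14\sum_{|k|\le N}b_k^2e^{\mathrm ikv}$. By Poisson summation, $\Gamma(v)$ equals $\frac{\sqrt\pi}4L^2e^{-d^2v^2/4}$ on $[-\pi,\pi]$, up to a negligible error. Let $\vartheta_0$ be the stationary Gaussian process with covariance $\Gamma$.

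Take $w\in[L/d,\pi-L/d]$ and $|w'-w|\le4\pi/m$. On $\mathcal G$, both $x=U(w)$ and $y=U(w')$ lie in $[2,2m-2]$. Hence the symbol equals $mH_0(x,y)$ at $(w,w')$ and $mH_1(x,y)$ at $(w,-w')$, where

$$H_\nu(x,y)=\sum_l(-1)^{\nu l}G(x-l)G(y-l).$$

These functions are bounded and Lipschitz. The values $\Gamma(2w)$, $\Gamma(2w')$, and $\Gamma(w+w')$ are negligible. In computing the mean of $H_\nu$, we may therefore drop the conditioning on $\mathcal G$ and replace $\vartheta$ by $\vartheta_0$, with negligible error.

After this replacement, $z=(x+y)/2$ is independent of $x-y$ and has variance at least $L^2/C$. So $z$ modulo 2 is uniform up to a negligible distance in TV. For fixed $x-y$, both $H_\nu$ are 2-periodic in $z$. The average of $H_1$ is zero. The average of $H_0$ is $R(x-y)$, where $R=G*G$. The symbol of $\Sigma_0$ is thus negligible at $(w,-w')$. At $(w,w')$ it equals $mr_0(w-w')$ up to a negligible error, where

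$$r_0(v)=\mathsf E\,R\big(2mv/\pi+\vartheta_0(v)-\vartheta_0(0)\big).$$

The same holds for negative $w$ by symmetry. In particular, $r_0$ is negligible for $2\pi/m<|v|\le4\pi/m$.

Let $r(v)=r_0(v)\omega(mv)$, where $0\le\omega\le1$ is a smooth even cutoff, equal to one on $[-2\pi,2\pi]$ and supported in $[-4\pi,4\pi]$. Define $D$ by $\hat D=mr$. The symbol of $\operatorname{diag}D$ is $mr(w-w')$. It differs negligibly from the symbol of $\Sigma_0$, except where $w$ is within $L/d$ of $\pi\mathbb Z$ and $|w\pm w'|\le4\pi/m$. That set has area $O(L^3/m^2)$, and both symbols are $O(m)$. This proves the Frobenius bound.

Finally, $r$ is real and even, $r(0)=\int G^2=1$, and $|r|\le1$. Differentiation under the expectation gives $|r''|\le Cm^2$. Fourier inversion and two integrations by parts give the remaining claims. ∎

### C. Proof of Theorem 1

Let $0<\lambda\le2N^{-1/4}$ and $a^2=\lambda m$. Take the innovations $\xi(t)=Z(t)+aB(t)$, where the $B(t)$ are i.i.d. and independent of $Z$. They equal each of $\pm1$ with probability $1/(2(T+q))$, and zero otherwise. Use the filter $\psi$ truncated to $|h|\le q/2$. A delay does not change the law of the output, so this process belongs to $\mathcal H_0$ for all signs and all $\gamma\in\mathcal G$. We draw the signs uniformly, and draw $\gamma$ conditionally on $\mathcal G$.

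The record involves $T+q$ innovations. With probability at least $1/e$, exactly one of them has $B(\tau)\ne0$. Given this event, with probability $1-o(1)$ the time $\tau$ lies in a block and at distance at least $q$ from its ends. Fix such a $\tau$. The sign of $B(\tau)$ can be absorbed into the $s_j$. Below, sequences and matrices are shifted by $\tau$ and restricted to the record. We modify the conditional law in four steps.

*Step 1: remove the truncation.* By Lemma 2 and (G1), the law is within $C(a+\sqrt T)N^{-5}$ in TV of the law of $Z+a\sum_js_j\phi_j$.

*Step 2: replace the signs by Gaussian variables.* Fix $\gamma$ and work on the whole time axis. The coordinates along the orthogonal directions $\phi_j$ are independent and symmetric, and the remainder does not involve the signs. Apply Lemma 1 to each coordinate, with $n=1$ and parameter $a^2\|\phi_j\|_2^2\le\lambda$. At a cost of $C\lambda^2\sqrt m$ in TV, we obtain $\mathcal N(0,\mathbf I+\lambda\Sigma_\gamma)$.

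*Step 3: average over $\gamma$.* Put

$$F_\gamma=(\mathbf I+\lambda\Sigma_0)^{-1/2}(\Sigma_\gamma-\Sigma_0)(\mathbf I+\lambda\Sigma_0)^{-1/2},$$

and apply (G2) with $\Delta=\lambda F_\gamma$. Since $\|F_\gamma\|_{\rm op}\le1$ and $\|F_\gamma\|_F^2\le4m$, the terms with $k\ge2$ total at most $C\lambda^4m$. For fixed $\gamma'$, the function $\operatorname{tr}(F_\gamma F_{\gamma'})$ has mean zero, and by Lemma 3 it is $CL^2\sqrt m$-Lipschitz. By (G3), the divergence of the mixture from $\mathcal N(0,\mathbf I+\lambda\Sigma_0)$ is at most $\exp(C\lambda^4mL^4)-1$.

*Step 4: pass to the diagonal.* By Lemma 3 and (G1), the last law is within $C\lambda L^{3/2}$ of the law of $c(t)Z(t)$, where

$$c(t)^2=1+\lambda D(t-\tau).$$

All four errors tend to zero, because $\lambda^4m\le CN^{-\epsilon}$.

We check that this process is an admissible alternative. Clearly $1/2\le c\le2$. The Fourier transform of $D^k$ has $L^1$ norm at most $C^k$ and support in $|v|\le4\pi k/m$. The binomial series for $c$ and (2) give $B_X\ge m/(C\lambda)\ge N$. Also, $\sum_{|t|\ge q}|D(t)|\le Cm^2/q=o(m)$. So the block containing $\tau$ has power $1+(1+o(1))\lambda m/N$, and the others have power $1+o(\lambda m/N)$. The process therefore belongs to $\mathcal U(\lambda m/(2N))$.

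Averaging the level constraint over the filters now gives

$$\alpha\ge\frac{1-o(1)}e\Big(\inf_{X\in\,\mathcal U(\lambda m/(2N))}\mathsf E[\varphi]-o(1)\Big). \tag{4}$$

Taking $\lambda=2N^{-1/4}$ proves the theorem. ∎

## V. A TEST THAT ATTAINS THE EXPONENT

### A. Two Distribution-Free Estimates

*Lemma 4:* Let $x$ be a uniformly random permutation of a vector in $\mathbb R^n$, $n\ge8$, with $\sum x_t=0$ and $\sum x_t^2\le1$. For $k\le4$, positive integers $d_1,\dots,d_k$, and complex coefficients $c_{\mathbf t}$ indexed by $k$-tuples of distinct indices,

$$\mathsf E\Big|\sum_{\mathbf t}c_{\mathbf t}\,x_{t_1}^{d_1}\cdots x_{t_k}^{d_k}\Big|^2\le Cn^{-k}\sum_{\mathbf t}|c_{\mathbf t}|^2 .$$

*Proof:* Sum a monomial in $l\le8$ variables over all choices of distinct indices. By inclusion–exclusion, the result is a fixed linear combination of products of power sums $\sum_tx_t^b$, each of which lies in $[-1,1]$. By exchangeability, the mean of the monomial is $O(n^{-l})$.

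Now fix $\mathbf t$. There are $O(n^l)$ tuples $\mathbf t'$ with $l$ indices outside $\mathbf t$. For each of them, the product of the two monomials has mean $O(n^{-k-l})$. The Gram matrix of the monomials thus has absolute row sums $O(n^{-k})$, which bounds its operator norm. ∎

Under $\mathcal H_0$, a block depends on $n=N+q$ innovations. Let $\bar\xi$ be their average, and set

$$\mathcal E=\sum_t(\xi(t)-\bar\xi)^2,\qquad x_t=\frac{\xi(t)-\bar\xi}{\sqrt{\mathcal E}},\qquad Q=\sum_tx_t^4\ge\frac1n .$$

If $\mathcal E=0$, the row vanishes and is ignored. Primes denote the same quantities for a non-adjacent block, whose innovations are disjoint from these.

*Lemma 5:* $|\mathcal E-\mathcal E'|/\max\{\mathcal E,\mathcal E'\}=O_P(\sqrt{Q+Q'})$.

*Proof:* We use self-normalization by random signs, as in [17]. Let $v_t,v_t'$ be the innovations minus their pooled average, and let $R^4=\sum_t(v_t^4+v_t'^4)$. The two block averages satisfy $\bar v=-\bar v'$. Hence

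$$\mathcal E-\mathcal E'=\sum_t(v_t^2-v_t'^2),\qquad\bar v=\frac1{2n}\sum_t(v_t-v_t').$$

Given the unordered pairs $\{v_t,v_t'\}$, the terms of each sum have independent uniform signs. So $\mathcal E-\mathcal E'=O_P(R^2)$ and $\bar v=O_P(n^{-3/4}R)$. By Minkowski's inequality,

$$R\le(Q\mathcal E^2+Q'\mathcal E'^2)^{1/4}+(2n)^{1/4}|\bar v|.$$

The last term is $O_P(n^{-1/2}R)$ and can be absorbed on the left. ∎

### B. The Interaction Under the Null Hypothesis

*Proposition 1:* Under $\mathcal H_0$, for $|i-i'|\ge2$,

$$S_{ii'}\le-C^{-1}(Q+Q')+O_P(N^{-1/2}),\qquad\frac{\bar Y_i}{\bar Y_{i'}}=\frac{\mathcal E}{\mathcal E'}\Big(1+O_P\big(\sqrt{Q+Q'}\big)\Big).$$

*Proof:* Condition on the unordered innovations of each block. Then $x$ and $x'$ are independent random permutations. A constant added to the innovations affects only frequency zero. Therefore $Y_{ij}=(\mathcal E/N)P_j$, where

$$P_j=\Big|\sum_{t=-q}^{N-1}x_ta_t(j)\Big|^2,\qquad a_t(j)=\sum_{u=0}^{N-1}\psi_{u-t}e^{-\mathrm iw_ju}.$$

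Let $f_j=|\Psi(w_j)|^2$ and $\delta=1/\ln N$. For the *interior* indices $t\in[0:N-1-q]$ we have $a_t(j)=\Psi(w_j)e^{-\mathrm iw_jt}$. The remaining $2q$ indices form a set $\partial$. Products of vectors below are entrywise.

We need two bounds:

$$\sum_t|\langle g,a_t\rangle|^2\le M^2\|g\|^2\ \text{ for all }g,\qquad\langle|a_t|^6,1\rangle\le C. \tag{5}$$

The first holds because the matrix $(N^{-1/2}a_t(j))$ has operator norm at most $M$, by Parseval's identity. For the second, $a_t$ is, up to a phase, the sum of an interval of terms of the Fourier series of $\Psi$. By M. Riesz's theorem [18, Ch. VII], such sums have $L^6$ norm at most $C\|\Psi\|_6$. Since $|a_t|^6$ has degree at most $3q<N$, its average over the full grid equals its mean over the circle.

*Expansion.* Put $\mu=\sum_tx_t^2|a_t|^2$ and $\nu=\sum_tx_t^2a_t^2$. Expand $\|P\|^2$ as a quartic polynomial in $x$, and group the terms by their pattern of equal indices. Consider a pattern with $k$ distinct indices, one of which occurs exactly once. Sum the squared moduli of the coefficients over that index first. By (5) and Hölder's inequality, this sum is at most $C$, so the total is at most $Cn^{k-1}$. By Lemma 4, the pattern contributes $O_P(N^{-1/2})$. In the remaining terms the indices are paired, and we obtain

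$$\|P\|^2=2\|\mu\|^2+\|\nu\|^2-2\sum_tx_t^4\|a_t^2\|^2+O_P(N^{-1/2}). \tag{6}$$

In particular, $\|P\|=O_P(1)$.

For fixed $g$, the quantity $\langle P-\mu,g\rangle$ is the off-diagonal part of a quadratic form whose matrix has squared Frobenius norm at most $M^4N\|g\|^2$. By Lemma 4, it is $O_P(N^{-1/2}\|g\|)$. By the independence of the blocks,

$$\bar P=\bar\mu+O_P(N^{-1/2}),\qquad\langle P,P'\rangle=\langle\mu,\mu'\rangle+O_P(N^{-1/2}). \tag{7}$$

*The term $\mu$.* Let $\zeta_t=x_t^2-1/n$. The covariance matrix of $\zeta$ is at most $Q\mathbf I/(n-1)$. Hence, for fixed vectors $h_t$ of bounded norm,

$$\Big\|\sum_{t\in\partial}\zeta_th_t\Big\|^2=O_P(\delta Q). \tag{8}$$

Let $\mu_0=n^{-1}\sum_t|a_t|^2$. This vector is the same for both blocks, and $\bar\mu_0\ge C^{-1}$. Since $\sum_t\zeta_t=0$, we have $\mu-\mu_0=\sum_{t\in\partial}\zeta_t(|a_t|^2-f)$. Thus

$$\|\mu-\mu_0\|^2=O_P(\delta Q). \tag{9}$$

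Together with (7), this proves the second assertion.

*The term $\nu$.* Write $\nu=\nu_0+\nu_1+\nu_2$, where $\nu_0=n^{-1}\sum_ta_t^2$, and $\nu_1,\nu_2$ are the sums of $\zeta_ta_t^2$ over the interior and over $\partial$. By (8), $\|\nu_2\|^2=O_P(\delta Q)$.

With $\Gamma_h=\sum_t\psi_t\psi_{t+h}$, we have

$$n\nu_0(j)=\sum_{l=0}^{2N-2}e^{-\mathrm iw_jl}\sum_{\substack{u,v\in[0:N-1]\\u+v=l}}\Gamma_{u-v}.$$

Each inner sum is half the sum or difference of two partial Fourier sums of $|\Psi|^2$, evaluated at $0$ and $\pi$. It is $O(\ln N)$, by the $L^1$ bound for the Dirichlet kernel. Parseval's identity gives $\|\nu_0\|^2=O(N^{-1}\ln^2N)$.

For interior $t,t'$, the product $\langle a_t^2,a_{t'}^2\rangle$ is the discrete Fourier coefficient of $f^2$ at $2(t-t')$. Since $N$ is odd, its squared moduli sum over $t'$ to at most $M^8$. Lemma 4, applied to $\zeta$, gives $\|\nu_1\|^2\le Q\|f\|^2+O_P(N^{-1/2})$. Using $\|\nu\|^2\le\frac54\|\nu_1\|^2+5\|\nu_0+\nu_2\|^2$, we conclude that

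$$\|\nu\|^2\le\tfrac54Q\|f\|^2+O_P(\delta Q+N^{-1/2}).$$

*Conclusion.* By Markov's inequality, $\sum_{t\in\partial}x_t^4=O_P(\delta Q)$. Hence $\sum_tx_t^4\|a_t^2\|^2\ge Q\|f\|^2-O_P(\delta Q)$. Substitute these bounds, with (6) and (7), into

$$S_{ii'}=\frac{\|P\|^2}{\bar P^2}+\frac{\|P'\|^2}{\bar P'^2}-\frac{4\langle P,P'\rangle}{\bar P\bar P'}.$$

This yields

$$S_{ii'}\le2\Big\|\frac{\mu}{\bar P}-\frac{\mu'}{\bar P'}\Big\|^2-\frac34\|f\|^2\Big(\frac Q{\bar P^2}+\frac{Q'}{\bar P'^2}\Big)+O_P\big(\delta(Q+Q')+N^{-1/2}\big).$$

By (7) and (9), the first term can be included in the remainder. Also $\|f\|\ge C^{-1}$, and $\bar P,\bar P'\le C$ with probability tending to one. Since $\delta\to0$, the negative term absorbs $O_P(\delta(Q+Q'))$. ∎

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Consider first a record in $\mathcal H_1(\rho)$. Since $I\ge4$, any two blocks are joined by at most three steps between non-adjacent blocks. So some non-adjacent pair has $|\ln(\sigma_i^2/\sigma_{i'}^2)|\ge\frac13\ln(1+\rho)$. These two blocks are independent.

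Let $m_i=\mathsf E[Y_i]$. Then $\bar m_i=\sigma_i^2+O(1/N)$, and Isserlis' formula gives $\mathsf E[Y_{ij}^2]\ge2m_{ij}^2$. We use the Gaussian Poincaré inequality $\operatorname{Var}F(X)\le M^2\mathsf E\|\nabla F\|_2^2$. Since the normalized Fourier transform is unitary and the $Y_{ij}$ have bounded moments, each of $\bar Y_i$, $\|Y_i\|^2$, and $\langle Y_i,Y_{i'}\rangle$ has variance $O(1/N)$. Therefore

$$S_{ii'}\ge2\Big\|\frac{m_i}{\bar m_i}-\frac{m_{i'}}{\bar m_{i'}}\Big\|^2-O_P(N^{-1/2}),\qquad\ln\frac{\bar Y_i}{\bar Y_{i'}}=\ln\frac{\sigma_i^2}{\sigma_{i'}^2}+O_P(N^{-1/2}). \tag{10}$$

Choose $z_1$ so that the first condition in (3) fails with probability at most $\alpha/2$.

Now consider $\mathcal H_0$. By Proposition 1 and Lemma 5, outside an event of probability $\alpha/I^2$, the first condition in (3) implies $Q+Q'\le C_1N^{-1/2}$, and hence $|\ln(\bar Y_i/\bar Y_{i'})|\le C_2N^{-1/4}$. Take $z_2=C_2$. A union bound over the pairs gives the level.

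Finally, (10) gives the power when $\rho=CN^{-1/4}$ with $C$ large enough. ∎

*Proof of Corollary 1:* Use (4) with $\lambda=2N^{-r_p}$. Then $a^2\le2N^{2/p}$, so $(\mathsf E|\xi|^p)^{1/p}\le3^{1/4}+\sqrt2<3$, while $\mathsf E\xi^2\ge1$. The null processes of Section IV thus belong to $\mathcal H_0^p$.

For $p\le8/3$, the upper bound is Theorem 2. For $p>8/3$, compare the logarithms of the block sums of squares. Under the null hypothesis, normalize $\mathsf E\xi^2=1$. Each sum is a quadratic form in $\xi$, with operator norm at most $M^2$ and a common mean of at least $N/M^2$. Its off-diagonal part is $O_P(\sqrt N)$. Its centered diagonal part is $O_P(N^{2/p})$, by the inequality $\mathsf E|\sum U_t|^b\le2\sum\mathsf E|U_t|^b$ for independent centered variables and $b=p/2\in[1,2]$ [19]. Under the alternative, each sum is $N\sigma_i^2+O_P(\sqrt N)$. A threshold of order $N^{2/p-1}$ completes the proof. ∎

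## VI. THE NUMBER OF TAPERS

The table discards phases, so a large innovation can be hidden from it without any filter. We need to know that the table is also insensitive to the shape of a small modulation within a block. The next lemma, proved in Appendix B, gives this uniformly in the number of tapers.

*Lemma 6:* Let $\Pi_1,\dots,\Pi_J$ be the coordinate projections of $(\mathbb R^n)^J$, where $n\ge2$. Let $A$ be symmetric, with $\|A\|_{\rm op}\le1$ and $\operatorname{tr}(\Pi_jA)=0$ for all $j$. For $0\le\delta\le1/4$, the laws of $(\|\Pi_jy\|_2^2)_{j\le J}$ under $y\sim\mathcal N(0,\mathbf I+\delta A)$ and $y\sim\mathcal N(0,\mathbf I)$ differ by at most $C\delta^2\sqrt J$ in TV, with $C$ absolute.

*Proof of Theorem 3:* Group the columns of $V$ by frequency, with $n=2K$. If $x$ is block $i$, then $2KY_{ij}=\|\Pi_jV^{\mathsf T}x\|_2^2$.

Take $X(t)=Z(t)+aB(t)$, with $B$ as before but $\mathsf P(B(t)\ne0)=1/T$, and with $a^2=32\rho N$. The envelope has mean one, so $p_u\ge1/12$ for at least a fraction $11/(12\kappa)$ of the positions. With probability at least $11/(12e\kappa)\ge1/(3\kappa)$, exactly one $B(t)$ is nonzero and it falls at such a position $u$ of some block $i$. Condition on $i$ and $u$, and put $\lambda=32\rho p_u$.

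We have $\|a\Pi_jV^{\mathsf T}e_u\|_2^2=2K\lambda$ for every $j$, where $e_u$ is a coordinate vector. By (G1), we may replace the noise covariance $V^{\mathsf T}V$ by $\mathbf I$ at a cost of $C\eta$. By Lemma 1, the row $(2KY_{ij})_j$ is then within $C\lambda^2\sqrt J$ of $J$ independent chi-square variables with $2K$ degrees of freedom, multiplied by $1+\lambda$.

For the alternative, let $h_v=\sin^4(\pi(v+\frac12)/N)$. Put $c^2=1+\theta h$ on block $i$ and $c=1$ elsewhere, where

$$\theta=\lambda\Big/\Big(\frac1N\sum_vp_vh_v\Big).$$

The denominator lies between $\frac12\sin^4(\pi/(8\kappa))$ and $1$, so $8\rho/3\le\theta\le C\rho$. Block $i$ has power $1+3\theta/8\ge1+\rho$. Three summations by parts bound the Fourier transform of $c-1$ by $C\theta\min\{N,N^{-2}|v|^{-3}\}$. By (2), $B_X\ge N/(C\theta)$. So this process belongs to $\mathcal U(\rho)$ when $\rho_0$ is small.

The covariance of $V^{\mathsf T}x$ is now $V^{\mathsf T}V+\theta V^{\mathsf T}\operatorname{diag}(h)V$. Again replace the first term by $\mathbf I$. Every diagonal block of the second term has trace $2K\lambda$. The covariance therefore becomes $(1+\lambda)(\mathbf I+2\theta A)$, with $A$ as in Lemma 6. By that lemma, the row is within $C(\theta^2\sqrt J+\eta)$ of the same product law.

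In both models, the other rows are independent of row $i$ and have the same law. The two tables thus differ by at most $C(\rho^2\sqrt J+\eta)$ in TV. The level constraint finishes the proof. ∎

*Remark 2:* For odd $K$, the first $K$ real Fourier basis vectors, with $w_j=2\pi jK/N$ and $(2J+1)K\le N$, give $\eta=0$ and $\kappa=1$. This includes the design of Theorem 2.

Slepian tapers of half-bandwidth $W$ are covered when the bands around the $\pm w_j$ are disjoint and $NW/(2\pi)\le K\le NW/\pi-C\ln^2N$. By [20, Cor. 1], each such taper has energy at most $N^{-4}$ outside its band. Inner products between different bands are then at most $2N^{-2}$, so $\eta=O(1/N)$. The diagonal of the prolate matrix is $W/\pi$, so $\kappa\le2+o(1)$.

Theorem 3 does not cover the five-taper design of [3], whose neighboring columns are correlated. Theorem 1 does.

*Remark 3:* Dependence in the null hypothesis is essential to Theorem 1. For two blocks, put $U_u=X_u^2-X_u'^2$. For i.i.d. data, the $U_u$ are independent and symmetric, so $\sum U_u/(\sum U_u^2)^{1/2}=O_P(1)$. Against $\mathcal U(\rho)$, the denominator is $O_P(\sqrt N)$, and this statistic detects $\rho$ of order $N^{-1/2}$. The loss in Theorem 3 therefore comes from reducing the record to the table.

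## VII. CONCLUDING REMARKS

For moving averages of order up to $N/\ln N$ with spectra bounded above and below, validity under all innovation distributions changes the detection exponent from $1/2$ to $1/4$. A single-taper table attains this exponent once the lower tail of the interaction statistic is used.

Several questions remain. The lower bound for all tests loses a factor $N^{\epsilon}$, which we have removed only for the tables of Theorem 3. The dependence of the boundary on shorter filter orders is not determined here. Finally, the constants in (3) have not been optimized, and practical use would require a finite-sample calibration.

## APPENDIX A
## PROOF OF LEMMA 1

Put $b=n/2$ and $W=\|Z+\mu\|_2^2/(2(1+\lambda))$. We compare $W$ with the gamma law of shape $b$. The density ratio at $v$ is $e^{-\lambda v+O(1+\sqrt v)}$, so it is bounded. We expand it in the Laguerre polynomials, defined by

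$$\sum_k\mathcal L_k(v)z^k=(1-z)^{-b}e^{-vz/(1-z)}.$$

They form an orthogonal basis for the gamma law, with squared norms

$$h_k=\prod_{l=1}^k\frac{b+l-1}l\ge\Big(\frac{b+k}{3k}\Big)^k .$$

The Laplace transform of $(1+\lambda)W$ is $(1+s)^{-b}\exp(-b\lambda s/(1+s))$. With $\ell=\lambda/(1+\lambda)$, substitution gives

$$\sum_k\mathsf E[\mathcal L_k(W)]z^k=(1-\ell z)^{-b}e^{-b\ell z/(1-\ell z)}.$$

That is, $\mathsf E[\mathcal L_k(W)]=\ell^k\mathcal L_k(b)$.

The generating function at $v=b$ equals $\exp(-b\sum_{l\ge2}(1-1/l)z^l)$. Thus $\mathcal L_1(b)=0$, and its modulus is at most $e^{2br^2}$ on $|z|=r\le1/2$. Cauchy's estimate with $r^2=k/(4(b+k))$ gives $\mathcal L_k(b)^2\le(4e(b+k)/k)^k$. By Parseval's identity, the divergence is

$$\sum_{k\ge2}\frac{\ell^{2k}\mathcal L_k(b)^2}{h_k}\le\sum_{k\ge2}(12e\lambda^2)^k\le C\lambda^4 .\qquad∎$$

## APPENDIX B
## PROOF OF LEMMA 6

Let $O$ be block diagonal, with independent Haar blocks in $SO(n)$. The vectors $y$ and $Oy$ have the same block norms, so it suffices to compare $Oy$ with $\mathcal N(0,\mathbf I)$.

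The group $SO(n)^J$ satisfies a logarithmic Sobolev inequality with constant $C/n$; see [21, Sec. 4.4], and [22, Appendix] for the circle and for tensorization. Consequently, a function $F(O)$ that is $\ell$-Lipschitz in the Frobenius norm satisfies

$$\operatorname{Var}F\le C\ell^2/n,\qquad\mathsf Ee^{F-\mathsf EF}\le e^{C\ell^2/n}. \tag{11}$$

Put $B=OAO^{\mathsf T}$ and $W_k=(BA)^k$. By (G2) and invariance, $1+\chi^2=\mathsf Ee^F$, where

$$F=\sum_{k\ge1}\frac{\delta^{2k}}{2k}\operatorname{tr}W_k .$$

The function $\operatorname{tr}W_k$ is $2k\sqrt{nJ}$-Lipschitz, so $F$ is $2\delta^2\sqrt{nJ}$-Lipschitz. By (11), it remains to show that $\mathsf EF\le CJ\delta^4$.

Let $a_k=n\|\mathsf EW_k\|_{\rm op}$. The trace condition gives $\mathsf EB=0$, so $a_1=0$. To bound $a_k$, we use the Schwinger–Dyson method from asymptotic freeness [21, Sec. 5.4]. For coordinates $u,v$ in one block, let $X_{uv}=e_ue_v^{\mathsf T}-e_ve_u^{\mathsf T}$. Differentiating the invariance of the law of $O$ under $O\mapsto e^{sX_{uv}}O$ gives

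$$\sum_{l=0}^{k-1}\mathsf E\big[W_lX_{uv}W_{k-l}-(W_lB)X_{uv}AW_{k-1-l}\big]=0 .$$

Multiply on the left by $e_ve_u^{\mathsf T}$, and sum over $u,v$ and over the blocks. A term $PX_{uv}R$ becomes

$$\Big(\sum_j\operatorname{tr}(\Pi_jP)\Pi_j\Big)R-\Big(\sum_j\Pi_jP^{\mathsf T}\Pi_j\Big)R .$$

The second part has operator norm at most one. For $P=W_0=\mathbf I$, the first part is $nW_k$. For the other terms, the Cauchy–Schwarz inequality bounds the operator norm of the mean of the first part by $\max_j(\mathsf E[\operatorname{tr}(\Pi_jP)^2])^{1/2}$.

Each $\operatorname{tr}(\Pi_jP)$ is $2k\sqrt n$-Lipschitz, so its standard deviation is at most $Ck$ by (11). Its mean is zero for $P=B$, and at most $a_l$ in absolute value for $P=W_l$ with $l\ge1$. The same bound holds for $P=W_lB$. Indeed, conjugating by $O$ and replacing $O$ by $O^{\mathsf T}$ shows that $\operatorname{tr}(\Pi_jW_lB)$ has the law of $\operatorname{tr}(\Pi_jAW_l)$. Hence

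$$a_k\le Ck^2+2\sum_{l=1}^{k-1}a_l ,$$

and induction gives $a_k\le C4^k$. Therefore $\mathsf EF\le J\sum_{k\ge2}\delta^{2k}a_k\le CJ\delta^4$. We conclude that $\chi^2\le e^{CJ\delta^4}-1$. Since $\mathrm{TV}\le\min\{1,\sqrt{\chi^2}\}$, the lemma follows. ∎
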